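# Annealed Sequential Attention for Nonlinear Feature Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximation guarantees for feature selection with correlated features are largely confined to linear and convex models, where they depend on a sparse condition number $\kappa$. These analyses break down once features interact, since a valuable set can consist of individually worthless features. We show that the same condition number suffices for an arbitrary nonlinear target under squared loss, provided the features are Gaussian or a linear image of a well-conditioned log-concave vector. A variant of Sequential Attention selects $O(k/\varepsilon+(\kappa-1)k/\varepsilon^2)$ features whose excess Bayes risk is within a factor $1+\varepsilon$ of that of the best $k$ features, up to an arbitrarily small additive error. It uses one annealed training run per feature, and we assume that each run approximately solves a population problem that is convex in function space. For Gaussian features with known covariance and query access to a bounded target, we remove the training assumption and select $O(\kappa k/\varepsilon)$ features in polynomial time. Under the Small-Set Expansion Hypothesis, the exponent of $1/\varepsilon$ in this bound is optimal.

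## 1 Introduction

In feature selection, we are given $d$ features and want a small subset from which the label can be predicted well. Neural networks are used for this task because they can exploit interactions between features. The natural measure of a subset is therefore the risk of the best *nonlinear* predictor that reads it.

Yasuda et al. (2023) proposed Sequential Attention for this problem. The algorithm trains a softmax mask on the unselected inputs of a network, selects the feature with the largest weight, and repeats. It was designed as a cheap substitute for greedy forward selection. Its authors proved that a regularized variant agrees with Orthogonal Matching Pursuit (OMP) for linear regression, and asked how far such guarantees extend.

Imitating the greedy algorithm cannot give a guarantee for nonlinear targets. Take independent standard Gaussian features and the label $X_1X_2+\gamma\sum_{i>2}X_i$, with $\gamma>0$ tiny. Two features explain nearly everything, yet greedy selection takes the other $d-2$ first. This paper shows that trained attention can detect the value of a whole set of features, even when the features are correlated and no member of the set is useful alone.

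Formally, let $f(X)=\mathbb E[y\mid X]$, scaled so that $\operatorname{Var}f\le1$. Let $P_S$ denote conditional expectation given $X_S$, and let $\|\cdot\|$ be the $L^2$ norm under the law of $X$. The *excess Bayes risk* of $S\subseteq[d]$ is
$$\operatorname{err}(S)=\|f-P_Sf\|^2 .$$
For $\Lambda\ge1$, let $\mathrm{OPT}_{k,\Lambda}$ be the minimum of $\|f-g\|^2$ over functions $g$ of at most $k$ features with $\|\nabla g\|\le\Lambda$. Given $\varepsilon,\delta\in(0,1]$, we seek a small set $S$ with
$$\operatorname{err}(S)\le(1+\varepsilon)\,\mathrm{OPT}_{k,\Lambda}+\delta. \tag{1}$$
As $\Lambda\to\infty$, the benchmark decreases to $\min_{|T|\le k}\operatorname{err}(T)$. In Theorems 1.1 and 1.2, the number of selected features does not depend on $\Lambda$, $\delta$ or $d$.

**Annealed Sequential Attention.** Fix an integer $s\ge k$, and let $p$ be the softmax of trainable logits on the unselected features $\overline S$. Define a mask by $m_i=1$ on $S$ and $m_i=\sqrt{sp_i/(1+sp_i)}$ on $\overline S$. We train $h(x)=\phi(m\circ x)$ with squared loss and the penalty $\lambda\sum_{i\notin S}\mathbb E[(\partial_i\phi)(m\circ X)^2]$. For linear $\phi$, this penalty is weight decay.

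Write $b_i=\|\partial_ih\|$. The penalty equals $\lambda\sum_{i\notin S}b_i^2(1+1/(sp_i))$. By Cauchy–Schwarz, its infimum over the attention weights corresponds to $p_i\propto b_i$. Up to a constant, joint training therefore minimizes the convex functional
$$F_{S,\lambda}(h)=\|f-h\|^2+\lambda\,\Omega_S(h),\qquad \Omega_S(h)=\sum_{i\notin S}b_i^2+\frac1s\Big(\sum_{i\notin S}b_i\Big)^2. \tag{2}$$

> **Algorithm 1: Annealed Sequential Attention** (parameters $s,r,\lambda_0,N$)
>
> 1. Initialize $S\gets\varnothing$.
> 2. Repeat $r$ times, or until $S=[d]$:
>    - Let $h_0=P_Sf$ be the model on the selected features.
>    - For $j=1,\dots,N$, continue training from $h_{j-1}$ with $\lambda_j=2^{-j}\lambda_0$ to obtain $h_j$.
>    - Set $a_i\gets\sum_{j=1}^N\lambda_j\|\partial_ih_j\|^2$ for $i\notin S$.
>    - Draw $i\notin S$ with probability proportional to $a_i$ (arbitrarily if all vanish), and add it to $S$.
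> 3. Return $S$.

The score $a_i$ is a weighted sum of the squared attention weights of feature $i$ along the run. The algorithm differs from the original in the shape of the mask, the annealed penalty, and the use of sampling.

**Theoretical guarantees.** For a positive semidefinite matrix $\Sigma$, the *sparse condition number* $\kappa_m(\Sigma)$ is the ratio of the largest to the smallest value of $v^\top\Sigma v$ over $m$-sparse unit vectors. It can be bounded even when every feature is almost determined by the others.

**Theorem 1.1.** *For every $\kappa\ge1$ there is an $s=O(k/\varepsilon+(\kappa-1)k/\varepsilon^2)$ with the following property. Let $X\sim\mathcal N(0,\Sigma)$ be nondegenerate, with unit variances and $\kappa_{6s}(\Sigma)\le\kappa$. More generally, let $X$ be $\kappa$-conditioned at level $6s$ (Definition 2.1). Run Algorithm 1 with $r=4s$, a suitable $\lambda_0$, and $N=O(\log(2\kappa\Lambda/(\varepsilon\delta)))$. If training is $\delta/(2Ns)$-accurate (Definition 3.1), then for every target $f$ the output satisfies (1) with probability at least $1-e^{-k}$.*

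Section 3 proves a more general statement. It also covers Ising models under a Dobrushin condition, and it allows selecting the largest score at the cost of logarithmic factors.

Accurate training is an assumption, and we do not prove that gradient descent achieves it. From random examples alone, the problem includes locating the variables of a noisy sparse parity. If we can evaluate $f$, for instance because it is an already trained model, then no training assumption is needed.

**Theorem 1.2.** *Let $s=\lceil12\kappa k/\varepsilon\rceil$. Let $X\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is known, has unit diagonal, and satisfies $\kappa_{5s}(\Sigma)\le\kappa$. Given query access to any measurable $f:\mathbb R^d\to[-1,1]$, Algorithm 2 returns at most $4s$ features that satisfy (1) with probability at least $2/3$. It uses $O(s^3\delta^{-2}\log^2(2\kappa\Lambda/\delta)\log d)$ queries and $\operatorname{poly}(d,s,1/\delta,\log\Lambda)$ real arithmetic operations.*

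For linear targets, $O(\kappa k)$ features suffice at every accuracy (Axiotis & Sviridenko, 2021). For nonlinear targets, the factor $1/\varepsilon$ is essentially unavoidable.

**Theorem 1.3.** *Assume the Small-Set Expansion Hypothesis and $\mathsf{NP}\not\subseteq\mathsf{BPP}$. For every $\theta\in(0,1)$ there are arbitrarily small constants $\varepsilon>0$ for which the following holds. No randomized polynomial-time algorithm returns, with probability $2/3$, at most $k/\varepsilon^{1-\theta}$ features satisfying (1) with $\delta=\varepsilon$ and $\Lambda=d^2$. This is true even for $X\sim\mathcal N(0,I)$ and explicitly given $f:\mathbb R^d\to\{\pm1\}$.*

**What attention weights measure.** Yasuda et al. observed empirically that attention weights track the marginal gains of single features. Our key inequality, Lemma 3.3, concerns *joint* marginal gains. It implies that if adding a set $T$ of at most $k$ features would remove an $\varepsilon$ fraction of the remaining error, then $T$ receives a share of the scores that does not shrink with $d$ or $|T|$. A round may bring no decrease in loss at all, but it has a good chance of collecting another member of the optimal set.

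**The role of the learned mask.** Training the attention weights creates the squared $\ell_1$ term in (2). This term prevents the model from cheaply imitating a function of $T$ through a large number of weakly correlated proxies. It is the reason our proof needs only a sparse condition number. Annealing has a different purpose: each value of $\lambda$ detects the part of the target that varies on one length scale.

### 1.1 Related work

Guarantees in terms of sparse condition numbers are known for linear regression (Das & Kempe, 2011) and for restricted strongly convex objectives (Elenberg et al., 2018; Axiotis & Sviridenko, 2021). Axiotis & Yasuda (2023) extended the equivalence between regularized Sequential Attention and OMP to strictly convex objectives, and asked about nonconvex ones. Lin et al. (2026) showed, under Small-Set Expansion, that the exponent of $\kappa$ cannot be improved for sparse least squares with additive error. These results compare against sparse parameter vectors in a fixed convex model. They do not apply to $\operatorname{err}$, whose submodularity ratio is zero in the example above.

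The closest work on arbitrary targets comes from tolerant junta testing under the uniform distribution on the cube (Blais et al., 2019; De et al., 2019; Iyer et al., 2021). Iyer et al. sample coordinates sequentially by *normalized influence*, and find $O(k/\varepsilon^2)$ coordinates that match the best $k$-junta to additive Hamming error $\varepsilon$. Lemma 2.4 is their counting argument. For independent features, the $k/\varepsilon$ bound in squared loss essentially follows from their work. Their analysis relies on an orthogonal expansion indexed by sets of features, which is unavailable under correlation. Our contributions are the treatment of correlated features, the proof that training produces suitable scores, and the lower bound.

Penalizing the norms of partial derivatives is due to Rosasco et al. (2013), and the link between trainable masks and $\ell_1$ penalties appears in Hoff (2017). Other work recovers the relevant variables of a sparse target under signal-strength or smoothing assumptions (Ruan et al., 2021; Chandrasekaran & Klivans, 2025). Here the target may depend on all $d$ features. Theorem 1.3 is a bicriteria hardness result for densest subhypergraph. See Manurangsi (2017) and Ghoshal & Lee (2022) for related consequences of Small-Set Expansion.

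## 2 Preliminaries

**Notation.** The vector $X$ has either a positive continuous density on $\mathbb R^d$ or full support on $\{\pm1\}^d$. In the first case, $\partial_i$ is the weak derivative. In the second, $\partial_ih(x)=\frac12(h(x^{i\to1})-h(x^{i\to-1}))$. Let $\nabla_Th=(\partial_ih)_{i\in T}$, and let $\mathcal D_S$ be the space of $h\in L^2$ with $\nabla_{\overline S}h\in L^2$. We write $|\cdot|$ for the Euclidean norm and $a(T)=\sum_{i\in T}a_i$.

**Conditioning of the features.** Our main class of distributions is the following.

**Definition 2.1.** We say that $X$ is *$\kappa$-conditioned at level $m$* if $X=AZ$, where

- $A$ is invertible and has unit rows,
- $Z$ has density $e^{-V}$, with $V\in C^2$ and $I\preceq\nabla^2V\preceq\kappa_0I$, and
- $\kappa_0\,\kappa_m(AA^\top)\le\kappa$.

Gaussians correspond to $\kappa_0=1$. The analysis uses only the next property, which says that averaging out features does not create large derivatives in the remaining ones. It is a sparse version of the sweeping-out inequalities used in the study of spin systems (Stroock & Zegarliński, 1992).

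**Definition 2.2.** Fix $k,s,r$, and let $\alpha\ge1$. We say that $X$ is *$(\alpha,\rho,C)$-regular* if the following holds for all disjoint $S,T$ with $|S|\le r$ and $|T|\le k$. For every $h\in\mathcal D_S$, the function $u=P_{S\cup T}h$ lies in $\mathcal D_S$ and satisfies
$$\|\nabla_Tu\|\le\alpha\|\nabla_Th\|+\rho\sqrt{\Omega_S(h)},\qquad \|u-P_Su\|^2\le C\|\nabla_Tu\|^2. \tag{3}$$

**Lemma 2.3.**

*(a) If $X$ is $\kappa$-conditioned at level $r+k+s$, then it is $(1,\,2\sqrt{\kappa-1},\,\kappa)$-regular.*

*(b) Suppose $\Pr[X=x]\propto\exp(\frac12x^\top Jx+c^\top x)$ on $\{\pm1\}^d$, where $J$ is symmetric with zero diagonal and $\max_i\sum_j|J_{ij}|\le\beta<1$. Then $X$ is $\big(e^{2\beta},\frac{\beta e^{4\beta}}{1-\beta},\frac1{1-\beta}\big)$-regular for all $k,s,r$.*

The proof is in Appendix A.

**Good and bad sets.** Fix a comparator $g$ that depends on a set $T^*$ of at most $k$ features and has $\|\nabla g\|\le\Lambda$. Put $\ell^*=\|f-g\|^2$ and $\ell_S=\|f-P_Sg\|^2$, so that $\operatorname{err}(S)\le\ell_S$. Call $S$ *good* if $\ell_S\le(1+\varepsilon)\ell^*+\delta$, and *bad* otherwise. The function $\operatorname{err}$ is nonincreasing. To prove (1), it therefore suffices to take $g$ optimal and show that some set visited by the algorithm is good.

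For a bad set $S$, let
$$T=T^*\setminus S,\qquad\psi=g-P_Sg,\qquad\Delta=\varepsilon\ell_S+\delta.$$
Since $\psi$ is orthogonal to $P_Sg$,
$$2\langle f,\psi\rangle-\|\psi\|^2=\ell_S-\ell^*>\frac{\Delta}{1+\varepsilon}\ge\frac\Delta2,\qquad \ell_S+\delta\le\frac\Delta\varepsilon. \tag{4}$$

**Lemma 2.4.** *Suppose that whenever the current set $S$ is bad, the next feature lies in $T^*\setminus S$ with conditional probability at least $k/s$. Then a good set is reached within $4s$ rounds with probability at least $1-e^{-9k/8}$.*

*Proof.* Call a round a success if it starts from a good set or selects an element of $T^*\setminus S$. Every superset of $T^*$ is good, so $k$ successes imply that a good set is reached. The number of successes stochastically dominates $\mathrm{Bin}(4s,k/s)$. By the Chernoff bound, this variable is at most $k$ with probability at most $\exp(-(3/4)^2\cdot4k/2)$. ∎

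## 3 Guarantees for Annealed Sequential Attention

### 3.1 Attention and joint marginal gains

We first state what we require of training. Fix $S$ and abbreviate $F_j=F_{S,\lambda_j}$.

**Definition 3.1.** A run $h_1,\dots,h_N\in\mathcal D_S$ is *$\eta$-accurate* if, for each $j$,

1. $F_j(h_j)\le F_j(h_{j-1})+\eta$, and
2. $F_j(h_j+u)\ge F_j(h_j)-\eta$ for every $u\in\mathcal D_S$ that depends on at most $k$ features outside $S$.

Both conditions hold if each $h_j$ minimizes $F_j$ to within $\eta$. They are weaker than that, since they allow corrections that use many unselected features to go undiscovered.

Let $\Gamma=\sum_{j=1}^N\lambda_j\Omega_S(h_j)$ be the total penalty along the run. Note that $a(\overline S)\le\Gamma$.

**Lemma 3.2.** *An $\eta$-accurate run satisfies $\Gamma\le2(\ell_S+N\eta)$.*

*Proof.* Since $\Omega_S(h_0)=0$, we have $F_1(h_1)\le\ell_S+\eta$. For $j<N$,
$$F_{j+1}(h_{j+1})\le F_{j+1}(h_j)+\eta=F_j(h_j)-\tfrac12\lambda_j\Omega_S(h_j)+\eta.$$
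Also $0\le F_N(h_N)-\frac12\lambda_N\Omega_S(h_N)$. Adding these inequalities gives the claim. ∎

Now fix $T$ disjoint from $S$, with $|T|\le k$. On $L^2(X_{S\cup T})$, the quadratic form $u\mapsto\|\nabla_Tu\|^2$ is closed and densely defined. Let $\mathcal L$ be its nonnegative self-adjoint operator, so that $\|\mathcal L^{1/2}u\|=\|\nabla_Tu\|$. The kernel of $\mathcal L$ is $L^2(X_S)$. This operator appears only in the analysis.

**Lemma 3.3 (Attention bounds joint gains).** *Assume (3), let the run be $\eta$-accurate, and let $\tau\in(0,1/\alpha]$. Put*
$$K=2\sqrt{\frac{a(T)}\tau}+\sqrt{\frac{k\Gamma}{s\tau}}+\rho\sqrt{\tau\Gamma}+\sqrt{\frac{3N\eta}\tau}.$$
*Then every $\psi\in L^2(X_{S\cup T})$ with $P_S\psi=0$ satisfies*
$$2\langle f,\psi\rangle-\|\psi\|^2\le K^2+2\zeta,\qquad\text{where }\ \zeta=\|(I-e^{-\tau\lambda_N\mathcal L})\psi\|+\|e^{-\tau\lambda_0\mathcal L}\psi\|.$$

For $\psi=P_{S\cup T}f-P_Sf$, the left side is the joint gain $\operatorname{err}(S)-\operatorname{err}(S\cup T)$. The term $\zeta$ tends to zero as $\lambda_0\to\infty$ and $\lambda_N\to0$.

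*Proof.* We split $\psi$ into scales, as in Littlewood–Paley theory (Stein, 1970), and test each scale against a different stage of training. Let $t_j=\tau\lambda_j$, and define
$$D(x)=e^{-x}-e^{-2x},\qquad\psi_j=D(t_j\mathcal L)\psi.$$
For $\omega\ge0$ we have $\sum_{j=1}^ND(t_j\omega)=e^{-t_N\omega}-e^{-t_0\omega}\le1$. Also $0\le D(x)\le\min\{1,x,1/x\}$. The spectral theorem now gives $\|\psi-\sum_j\psi_j\|\le\zeta$ and
$$\max\Big\{\sum_j\|\psi_j\|^2,\ \ \sum_jt_j\|\nabla_T\psi_j\|^2,\ \ \sum_jt_j^{-1}\|\mathcal L^{-1/2}\psi_j\|^2\Big\}\le\|\psi\|^2. \tag{5}$$
Here $\mathcal L^{-1/2}\psi_j$ is the bounded function $\omega^{-1/2}D(t_j\omega)$ of $\mathcal L$, applied to $\psi$. We write $\langle f,\psi_j\rangle=\langle f-h_j,\psi_j\rangle+\langle h_j,\psi_j\rangle$ and bound the two terms in turn.

*The part that the model has not learned.* Let $G_j=\|\nabla_Th_j\|+\sqrt{k\,\Omega_S(h_j)/s}$. Outside $S$, the function $\psi_j$ has nonzero derivatives only on $T$, and $\sum_{i\in T}\|\partial_i\psi_j\|\le\sqrt k\,\|\nabla_T\psi_j\|$. Apply the triangle inequality to each $b_i$ in (2), and use $k\le s$. For $x>0$ this gives
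$$\Omega_S(h_j+x\psi_j)\le\Omega_S(h_j)+2xG_j\|\nabla_T\psi_j\|+2x^2\|\nabla_T\psi_j\|^2.$$
Condition 2 with $u=x\psi_j$ therefore implies
$$2x\big(\langle f-h_j,\psi_j\rangle-\lambda_jG_j\|\nabla_T\psi_j\|\big)\le\eta+x^2\big(\|\psi_j\|^2+2\lambda_j\|\nabla_T\psi_j\|^2\big).$$
Optimizing over $x$ yields
$$\langle f-h_j,\psi_j\rangle\le\lambda_jG_j\|\nabla_T\psi_j\|+\sqrt{\eta\big(\|\psi_j\|^2+2\lambda_j\|\nabla_T\psi_j\|^2\big)}.$$
By Minkowski's inequality, $(\sum_j\lambda_jG_j^2)^{1/2}\le\sqrt{a(T)}+\sqrt{k\Gamma/s}$. Summing over $j$, and using Cauchy–Schwarz, (5) and $\tau\le1$, we obtain
$$\sum_j\langle f-h_j,\psi_j\rangle\le\frac{\sqrt{a(T)}+\sqrt{k\Gamma/s}+\sqrt{3N\eta}}{\sqrt\tau}\,\|\psi\|. \tag{6}$$

*The part that the model has learned.* Since $\psi_j$ depends only on $X_{S\cup T}$,
$$\langle h_j,\psi_j\rangle=\langle P_{S\cup T}h_j,\psi_j\rangle\le\|\nabla_TP_{S\cup T}h_j\|\,\|\mathcal L^{-1/2}\psi_j\|.$$
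By Cauchy–Schwarz, (5), (3) and Minkowski's inequality,
$$\sum_j\langle h_j,\psi_j\rangle\le\Big(\sum_jt_j\|\nabla_TP_{S\cup T}h_j\|^2\Big)^{1/2}\|\psi\|\le\sqrt\tau\big(\alpha\sqrt{a(T)}+\rho\sqrt\Gamma\big)\|\psi\|. \tag{7}$$

Since $\alpha\sqrt\tau\le1/\sqrt\tau$, the bounds (6) and (7) add up to at most $K\|\psi\|$. The remainder $\psi-\sum_j\psi_j$ has mean zero and $\operatorname{Var}f\le1$, so $\langle f,\psi\rangle\le K\|\psi\|+\zeta$. The lemma follows from $2K\|\psi\|-\|\psi\|^2\le K^2$. ∎

### 3.2 From joint gains to relative error

Given $\alpha,\rho,C$, let $\bar\Lambda=\max\{\Lambda,C\}$ and set
$$\tau=\min\Big\{\frac1\alpha,\frac{\varepsilon}{200\rho^2}\Big\},\qquad s=\Big\lceil\frac{200k}{\varepsilon\tau}\Big\rceil,\qquad\lambda_0=\frac{16\bar\Lambda^3}{\tau\delta}. \tag{8}$$
Let $N$ be the least integer with $\lambda_N\le(\delta/(16\bar\Lambda))^2$, and let $\eta=\delta/(2Ns)$. Then
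$$s=O(\alpha k/\varepsilon+\rho^2k/\varepsilon^2),\qquad N=O\big(\log(2\bar\Lambda/(\tau\delta))\big).$$

**Theorem 3.4.** *Use the parameters above, and let $X$ be $(\alpha,\rho,C)$-regular for $k$, $s$ and the value of $r$ given below.*

*(a) Let $r=4s$. If every run is $\eta$-accurate, then Algorithm 1 satisfies (1) with probability at least $1-e^{-k}$.*

*(b) Let $r=\lceil Ns\ln(1+1/\delta)\rceil$. If every $h_j$ minimizes $F_j$ over $\mathcal D_S$ to within $\eta$, then selecting the largest score in each round always satisfies (1).*

*Proof.* Let $S$ be bad, and take $T,\psi,\Delta$ as in (4). We first bound $\zeta$. Since $(1-e^{-x})^2\le x$ and $\nabla_T\psi=\nabla_Tg$,
$$\|(I-e^{-\tau\lambda_N\mathcal L})\psi\|\le\sqrt{\tau\lambda_N}\,\Lambda\le\delta/16.$$
The second inequality in (3) says that $\mathcal L\succeq1/C$ on the orthogonal complement of its kernel. Hence
$$\|e^{-\tau\lambda_0\mathcal L}\psi\|\le e^{-\tau\lambda_0/C}\sqrt C\Lambda\le\frac{C^{3/2}\Lambda}{\tau\lambda_0}\le\frac\delta{16}.$$
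Thus $2\zeta\le\Delta/4$, and Lemma 3.3 together with (4) gives $K\ge\sqrt\Delta/2$.

By Lemma 3.2 and (4), we have $\Gamma\le2\Delta/\varepsilon$. By (8), the second and third terms of $K$ are then each at most $\sqrt\Delta/10$. So is the fourth term, because $N\eta\le\tau\delta/400$. The first term is therefore at least $\sqrt\Delta/5$, which means
$$a(T)\ge\frac{\tau\Delta}{100}\ge\frac ks\cdot\frac{2\Delta}\varepsilon. \tag{9}$$
Since $a(\overline S)\le2\Delta/\varepsilon$, the next feature lies in $T$ with probability at least $k/s$. Lemma 2.4 proves (a).

For (b), consider the potential $\Phi(S)=\sum_{j=1}^N\inf_{h\in\mathcal D_S}F_{S,\lambda_j}(h)$. Taking $h=P_Sf$ shows that $0\le\Phi(S)\le N\operatorname{err}(S)$. If $S$ is bad, then (9) and (4) show that the largest score satisfies $a_i\ge2(\ell_S+\delta)/s$. We also have $\Omega_{S\cup\{i\}}(h)\le\Omega_S(h)-\|\partial_ih\|^2$. Evaluating the new objectives at $h_1,\dots,h_N$ gives
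$$\Phi(S\cup\{i\})\le\Phi(S)+N\eta-a_i\le\Phi(S)-\frac{\ell_S+\delta}s\le\Phi(S)-\frac{\Phi(S)+N\delta}{Ns}.$$
Each round that starts from a bad set thus multiplies $\Phi+N\delta$ by at most $1-1/(Ns)$. This quantity is initially at most $N(1+\delta)$ and never falls below $N\delta$. Hence the $r$ rounds cannot all start from bad sets. ∎

Theorem 1.1 follows from part (a) and Lemma 2.3(a), since $r+k+s\le6s$.

### 3.3 Finite networks

The proof uses very few test functions, and for Gaussian features they can be small networks. Let $\mathcal N_M(R)$ be the set of two-layer networks $\sum_{l=1}^Mc_l\cos(\langle w_l,x\rangle+\beta_l)$ with every $w_l$ supported on $R$.

**Corollary 3.5.** *Let $X$ be Gaussian as in Theorem 1.1, and fix $g\in\mathcal N_M(T^*)$ with $|T^*|\le k$ and $\|\nabla g\|\le\Lambda$. Start each round from a network in $\mathcal N_M(S)$ whose loss is within $\eta$ of the best in that class. At stage $j$, keep adding networks from $\mathcal N_{2M}([d])$ as long as one lowers $F_j$ by more than $\eta$. Then every trained network has $O(M/\eta)$ units, and with probability at least $1-e^{-k}$ the output satisfies*
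$$\inf_{h\in\mathcal N_M(S)}\|f-h\|^2\le(1+\varepsilon)\|f-g\|^2+\delta.$$

*Proof.* The objective is nonnegative, starts at no more than $1+\eta$, and does not increase when $\lambda$ is halved. Each round therefore makes at most $1+1/\eta$ additions.

Given $X_S$, the vector $X_T$ is Gaussian with a mean that is linear in $X_S$, and $e^{-t\mathcal L}$ is its Ornstein–Uhlenbeck semigroup. Both $P_S$ and $e^{-t\mathcal L}$ thus act as $u\mapsto\mathbb E\,u(Bx+\xi)$, for a matrix $B$ and a centered Gaussian vector $\xi$. Such a map sends a cosine unit to a multiple of a cosine unit. Hence $P_Sg\in\mathcal N_M(S)$, and
$$\psi_j=e^{-t_j\mathcal L}g-e^{-2t_j\mathcal L}g\in\mathcal N_{2M}([d]).$$
The first fact gives $F_1(h_1)\le\ell_S+\eta$, so Lemma 3.2 holds. The second gives condition 2 for $u=x\psi_j$, which is all that Lemma 3.3 uses. As in Theorem 3.4(a), a good set $S'\subseteq S$ is reached with the stated probability. The network $P_{S'}g\in\mathcal N_M(S)$ then has the required loss. ∎

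## 4 Polynomial-time selection from queries

### 4.1 A nonlinear Orthogonal Matching Pursuit

We now prove Theorem 1.2. Write $X=AZ$ with $Z$ standard Gaussian, and regard all functions as functions of $Z$. Let $\mu$ and $L$ be the smallest and largest values of $v^\top\Sigma v$ over $5s$-sparse unit vectors. Then $\mu\le1\le L\le\kappa\mu$.

Given $S$, let $E$ be the orthogonal complement of the rows of $A$ indexed by $S$, and let $v_i$ be the projection of row $i$ onto $E$. Let $Q_t$ be the Ornstein–Uhlenbeck semigroup on $E$:
$$Q_tu(z)=\mathbb E\,u(z^{t,G}),\qquad z^{t,G}=z_{E^\perp}+e^{-t}z_E+\sqrt{1-e^{-2t}}\,G,$$
where $G$ is standard Gaussian on $E$. With $t_*=\delta^2/(64\kappa\Lambda^2)$, define
$$a_i=2\int_{t_*}^\infty\|\partial_{v_i}Q_tf\|^2\,dt. \tag{10}$$
For linear $f$, this score is proportional to $\langle X_i,f-P_Sf\rangle^2$, which is the OMP score.

> **Algorithm 2: Nonlinear OMP**
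>
> 1. Initialize $S\gets\varnothing$.
> 2. Repeat $4s$ times, or until $S=[d]$:
>    - Compute estimates $\hat a_i\ge0$ of (10) with error at most $\delta/s$.
>    - Let $B$ consist of the $s$ unselected features with the largest estimates (all of them, if fewer remain).
>    - Draw $i\in B$ with probability proportional to $\hat a_i$ (arbitrarily if all vanish), and add it to $S$.
> 3. Return $S$.

**Lemma 4.1.** *Let $|S|\le4s$, and let $R$ be disjoint from $S$ with $|R|\le s$. Then*
$$\mu\,\|Q_{t_*}(P_{S\cup R}f-P_Sf)\|^2\le a(R)\le L\operatorname{err}(S).$$

*Proof.* The Gram matrix of $(v_i)_{i\in R}$ is a Schur complement of the principal submatrix of $\Sigma$ on $S\cup R$. Its eigenvalues therefore lie in $[\mu,L]$. If $\Pi$ is the projection onto the span of these vectors, then
$$\mu\Pi\preceq\sum_{i\in R}v_iv_i^\top\preceq L\Pi.$$
We have $\frac d{dt}\|Q_tu\|^2=-2\|\nabla_EQ_tu\|^2$, and $Q_tu\to P_Su$ as $t\to\infty$. Hence
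$$2\int_{t_*}^\infty\|\nabla_EQ_tu\|^2\,dt=\|Q_{t_*}(u-P_Su)\|^2. \tag{11}$$
Taking $u=f$ proves the upper bound.

The operator $P_{S\cup R}$ integrates out the directions of $E$ that are orthogonal to the range of $\Pi$. It commutes with $Q_t$, and $\nabla_EQ_tP_{S\cup R}f=P_{S\cup R}\,\Pi\nabla_EQ_tf$. By Jensen's inequality,
$$\sum_{i\in R}\|\partial_{v_i}Q_tf\|^2\ge\mu\|\Pi\nabla_EQ_tf\|^2\ge\mu\|\nabla_EQ_tP_{S\cup R}f\|^2.$$
Now apply (11) with $u=P_{S\cup R}f$. ∎

*Proof of Theorem 1.2.* Suppose first that all estimates have the required accuracy. Let $S$ be bad, take $T,\psi,\Delta$ as in (4), and put $u=P_{S\cup T}f-P_Sf$. Since $\nabla_E\psi=\sum_{i\in T}(\partial_ig)v_i$,
$$\|\psi-Q_{t_*}\psi\|\le\sqrt{t_*}\,\|\nabla_E\psi\|\le\sqrt{t_*L}\,\Lambda\le\delta/8.$$
We have $\langle f,\psi\rangle=\langle u,\psi\rangle$ and $\|u\|\le1$, and $Q_{t_*}$ is self-adjoint. Thus (4) gives
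$$\frac\Delta2\le2\langle Q_{t_*}u,\psi\rangle-\|\psi\|^2+\frac\delta4\le\|Q_{t_*}u\|^2+\frac\Delta4.$$
Let $W=L\Delta/\varepsilon$. Lemma 4.1 and the choice of $s$ imply
$$a(T)\ge\frac{\mu\Delta}4\ge\frac{3kW}s,\qquad\hat a(B)\le L\ell_S+\delta\le W.$$
Every unselected feature outside $B$ has $\hat a_i\le W/s$, and each estimate has error at most $\delta/s\le W/s$. It follows that $\hat a(T\cap B)\ge kW/s$. The next feature therefore lies in $T$ with probability at least $k/s$, as Lemma 2.4 requires.

It remains to estimate the scores. Gaussian integration by parts gives
$$\partial_vQ_tf(z)=(e^{2t}-1)^{-1/2}\,\mathbb E\big[f(z^{t,G})\langle v,G\rangle\big]\qquad(v\in E).$$
Let
$$H=\int_{t_*}^\infty\frac{2\,dt}{e^{2t}-1}=-\ln(1-e^{-2t_*})=O(\log(2\kappa\Lambda/\delta)).$$
Draw $t\ge t_*$ with density $2/(H(e^{2t}-1))$, and draw $Z,G,G'$ independently. Then
$$H\,f(Z^{t,G})\,f(Z^{t,G'})\,\langle v_i,G\rangle\langle v_i,G'\rangle$$
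has mean $a_i$ and second moment at most $H^2$. The same two queries serve every $i$. We use median-of-means estimates from $O(H^2s^2\delta^{-2}\log d)$ samples per round, clipped below at zero. There are at most $d$ rounds, so all estimates are accurate except with probability $1/200$. Counting a round with an inaccurate estimate as a success in Lemma 2.4, the total failure probability is at most $e^{-9/8}+1/200<1/3$. ∎

### 4.2 The cost of interactions

The hard targets behind Theorem 1.3 use a few features as an address. The address selects a walk in a graph, and the label is the parity of the signs of the features visited by that walk. A set of features is then useful only to the extent that it traps random walks. Under the Small-Set Expansion Hypothesis, it is hard to tell whether a small set traps many walks or whether even much larger sets trap few. Appendix B gives the reduction.

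## 5 Conclusion

For Gaussian features, and more generally for linear images of well-conditioned log-concave vectors, sparse condition numbers control feature selection for every square-integrable target. With accurate training, an annealed variant of Sequential Attention achieves relative error $1+\varepsilon$, including on instances where greedy selection fails. With queries to a bounded target and known Gaussian features, $O(\kappa k/\varepsilon)$ features can be found in polynomial time.

Several questions remain. We do not know whether a trained mask can achieve $O(\kappa k/\varepsilon)$, or whether the product $\kappa/\varepsilon$ is necessary when both parameters vary. Our training guarantees concern the population objective, and leave open the sample size and the behavior of gradient descent. They also do not cover the unregularized softmax algorithm or the cross-entropy loss.

## A Missing proofs from Section 2

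Throughout this appendix, $R=S\cup T$ and $U=[d]\setminus R$.

### A.1 Proof of Lemma 2.3(a)

We use the inequality of Brascamp & Lieb (1976). If $\nu$ has density proportional to $e^{-W}$ with $\nabla^2W\succ0$, then
$$\operatorname{Var}_\nu u\le\mathbb E_\nu\langle\nabla u,(\nabla^2W)^{-1}\nabla u\rangle.$$
Let $\Sigma=AA^\top$. Let $\mu\le1\le L$ be its extreme sparse eigenvalues at level $r+k+s$, and put $\kappa_1=L/\mu$.

Given $X_S$, the vector $Z$ is 1-strongly log-concave on an affine subspace. The rows of $A$ indexed by $T$ form a matrix of norm at most $\sqrt L$. Brascamp–Lieb therefore gives the second inequality in (3), with constant $L\le\kappa$.

For the first inequality, we may assume $h\in C_c^\infty$. These functions are dense in $\mathcal D_S$ by truncation and mollification, and the weak derivative is a closed operator.

*Splitting into blocks.* Let $M$ be a matrix whose submatrices of at most $s$ columns have operator norm at most $\sigma$. Following Candès et al. (2006), sort $U$ by decreasing $b_i=\|\partial_ih\|$ and cut it into blocks $U_1,U_2,\dots$ of size $s$. Then $|b_{U_{l+1}}|\le s^{-1/2}\sum_{i\in U_l}b_i$, so
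$$\|M\nabla_Uh\|\le\sigma\sum_l|b_{U_l}|\le\sigma\Big(|b_U|+\frac1{\sqrt s}\sum_{i\in U}b_i\Big)\le\sigma\sqrt{2\Omega_S(h)}. \tag{12}$$

*Changing coordinates.* Rotating $Z$ preserves the bounds on $\nabla^2V$. We may thus write $Z=(Z_1,Z_2)$ with
$$X_R=A_1Z_1,\qquad X_U=BX_R+A_2Z_2,$$
where $A_1$ is square and $\|A_1^{-1}\|_{\rm op}\le\mu^{-1/2}$. For an $s$-sparse vector $v\in\mathbb R^U$,
$$L|v|^2\ge v^\top\Sigma_{UU}v=|A_1^\top B^\top v|^2+|A_2^\top v|^2.$$
The first term on the right is at least $\mu|B^\top v|^2$. The second is the quadratic form of $\Sigma$ at the sparse vector $(-B^\top v,v)$, so it is at least $\mu|v|^2$. Hence (12) applies to $B^\top$ with $\sigma^2=\kappa_1-1$, and to $A_2^\top$ with $\sigma^2=L$.

*Differentiating.* The conditional density of $Z_2$ has Gaussian tails, locally uniformly in $Z_1$, and $\nabla V$ grows at most linearly. We may therefore differentiate under the integral to get
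$$\nabla_RP_Rh=P_R\nabla_Rh+P_RB^\top\nabla_Uh-A_1^{-\top}\operatorname{Cov}(h,\nabla_1V\mid Z_1). \tag{13}$$
Let $V_{11},V_{12},V_{21},V_{22}$ be the blocks of $\nabla^2V$. We have $V_{11}-V_{12}V_{22}^{-1}V_{21}\succeq I$, and so $V_{12}V_{22}^{-1}V_{21}\preceq(\kappa_0-1)I$. For every unit vector $w$, Brascamp–Lieb gives
$$\operatorname{Var}(\langle w,\nabla_1V\rangle\mid Z_1)\le\kappa_0-1,\qquad\operatorname{Var}(h\mid Z_1)\le\mathbb E\big[|A_2^\top\nabla_Uh|^2\mid Z_1\big].$$
By Cauchy–Schwarz, the covariance in (13) has $L^2$ norm at most $\sqrt{\kappa_0-1}\,\|A_2^\top\nabla_Uh\|$. Restricting (13) to the coordinates in $T$ and applying (12), we conclude that
$$\begin{aligned}\|\nabla_TP_Rh\|&\le\|\nabla_Th\|+\Big(\sqrt{\kappa_1-1}+\sqrt{\kappa_1(\kappa_0-1)}\Big)\sqrt{2\Omega_S(h)}\\&\le\|\nabla_Th\|+2\sqrt{\kappa_0\kappa_1-1}\,\sqrt{\Omega_S(h)}.\qquad∎\end{aligned}$$

### A.2 Proof of Lemma 2.3(b)

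Every law $\nu$ obtained by fixing some coordinates of $X$ is an Ising model with Dobrushin coefficients at most $|J_{ij}|$. The Poincaré inequality of Wu (2006) gives
$$\operatorname{Var}_\nu u\le\frac1{1-\beta}\sum_j\mathbb E_\nu\operatorname{Var}_\nu(u\mid X_{-j})\le\frac1{1-\beta}\sum_j\mathbb E_\nu(\partial_ju)^2, \tag{14}$$
where $j$ ranges over the free coordinates. This proves the second inequality in (3).

Now fix $x_R$, and let $\nu$ be the conditional law of $X_U$. Flipping $x_i$, for $i\in T$, changes $\nu$ to $q_i\nu$, where
$$q_i\propto\exp\Big(-2x_i\sum_{j\in U}J_{ij}x_j\Big).$$
We have $\mathbb E_\nu q_i=1$, $q_i\le e^{4\beta}$, and $|\partial_jq_i|\le2e^{4\beta}|J_{ij}|$ for $j\in U$. Writing $x^{\oplus i}$ for the flipped point,
$$P_Rh(x^{\oplus i})-P_Rh(x)=\mathbb E_\nu\big[q_i\,(h(x_R^{\oplus i},\cdot)-h(x_R,\cdot))\big]+\operatorname{Cov}_\nu\big(q_i,h(x_R,\cdot)\big).$$
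Since $\mathbb E_\nu q_i^2\le e^{4\beta}$, it follows that
$$|\partial_iP_Rh|\le e^{2\beta}\big(\mathbb E_\nu(\partial_ih)^2\big)^{1/2}+\tfrac12|\operatorname{Cov}_\nu(q_i,h)|.$$
The matrix $(|J_{ij}|)$ has operator norm at most $\beta$. For a unit vector $w\in\mathbb R^T$, (14) therefore gives $\operatorname{Var}_\nu(\sum_iw_iq_i)\le4\beta^2e^{8\beta}/(1-\beta)$. Applying (14) to $h$ as well,
$$\tfrac12\big|(\operatorname{Cov}_\nu(q_i,h))_{i\in T}\big|\le\frac{\beta e^{4\beta}}{1-\beta}\big(\mathbb E_\nu|\nabla_Uh|^2\big)^{1/2}.$$
Take $L^2$ norms over $x_R$, and use $\|\nabla_Uh\|^2\le\Omega_S(h)$. ∎

## B Proof of Theorem 1.3

Consider a regular, possibly weighted, graph on $n$ vertices. Let $H$ be its random walk matrix and $\pi$ the uniform measure on its vertices. Inner products of functions on the graph are taken with respect to $\pi$.

We use Theorem 3.5 of Raghavendra et al. (2012), in the form stated by Austrin et al. (2011, Conjecture 2.19, an equivalent formulation of the hypothesis). We set its noise parameter to $1/4$. By hypercontractivity, the Gaussian noise stability of a set of measure $x$ at correlation $7/8$ is at most $x^{16/15}$. This gives the following statement.

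**Fact B.1.** *Under the Small-Set Expansion Hypothesis, for every $q\in\mathbb N$ and $\gamma>0$, it is NP-hard to distinguish between these cases.*

- ***Yes:** some set $T$ has $\pi(T)=1/q$ and $\langle\mathbf 1_T,H\mathbf 1_T\rangle\ge\pi(T)/2$.*
- ***No:** every set $R$ has $\langle\mathbf 1_R,H\mathbf 1_R\rangle\le\pi(R)^{16/15}+\gamma$.*

**Parameters.** Fix an integer $p\ge1/\theta$. Let $\beta=4^{-(p+2)}$, and define $\nu$ by $\sqrt{2\nu^{1/15}}=\beta$. Take any integer $t\ge2$ with $20\cdot4^{-t/p}\le\nu$, and set
$$q=4^{pt},\qquad\varepsilon=4^{-(p+1)t}/10,\qquad\gamma=\varepsilon^2/8.$$
Let $w(R)$ be the probability that a stationary walk of $2t$ steps stays in $R$. If $H_R$ is the restriction of $H$ to $R$, then $w(R)=\langle\mathbf 1_R,H_R^{2t}\mathbf 1_R\rangle$.

**Walks in the Yes case.** Apply Jensen's inequality to the spectral measure of $H_T$ at $\mathbf 1_T$. It gives $w(T)\ge\pi(T)\,2^{-2t}=10\varepsilon$.

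**Walks in the No case.** Let $\pi(R)\le\nu$, and let $u_j=H_R^j\mathbf 1_R$. These functions are survival probabilities, so $0\le u_{j+1}\le u_j\le1$. For a random edge $(v,v')$, integrating over the level sets of $u_j^2$ gives
$$\mathbb E\min\{u_j(v)^2,u_j(v')^2\}\le\int_0^1\Big(\pi(u_j^2>x)^{16/15}+\gamma\Big)dx\le\nu^{1/15}\|u_j\|^2+\gamma.$$
The corresponding maximum has expectation at most $2\|u_j\|^2$. By Cauchy–Schwarz,
$$\|u_{j+1}\|^2=\langle u_{j+1},Hu_j\rangle\le\mathbb E\,u_j(v)u_j(v')\le\sqrt{2\|u_j\|^2\big(\nu^{1/15}\|u_j\|^2+\gamma\big)}\le\beta\|u_j\|^2+\sqrt{2\gamma}.$$
Therefore $w(R)=\|u_t\|^2\le\beta^t+2\sqrt{2\gamma}\le2\varepsilon$.

**The target.** There are at most $n^{2t+1}$ walks. In polynomial time we can thus construct a map from $n'=O(\log n)$ uniform bits to walks, whose output law is within total variation distance $\varepsilon$ of the stationary walk. Let $\hat w(R)$ be the probability that this output stays in $R$.

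Take $d=n+n'$ independent standard Gaussian features, one for each vertex and $n'$ address features. The signs of the address features select a walk. Let $f$ be the product of the signs of the features of the distinct vertices on that walk.

Suppose $S$ contains all address features, and let $R$ be its set of vertex features. Then $P_Sf$ equals $f$ when the selected walk stays in $R$, and equals zero otherwise. Hence $\operatorname{err}(S)=1-\hat w(R)$. By monotonicity, every set $S$ with vertex features $R$ satisfies
$$\operatorname{err}(S)\ge1-\hat w(R). \tag{15}$$

**The reduction.** Set $k=n/q+n'$, which is at most $2n/q$ for large $n$. Suppose an algorithm returns a set $S$ that satisfies (1) with $\delta=\varepsilon$ and $\Lambda=d^2$, and has $|S|\le k/\varepsilon^{1-\theta}$. Then
$$|S|\le\frac{2n}{4^{pt}}\cdot10\cdot4^{(p+1)(1-1/p)t}=20\cdot4^{-t/p}\,n\le\nu n.$$
Let $R$ be the set of vertex features in $S$. In the No case, $\hat w(R)\le3\varepsilon$.

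In the Yes case, let $T^*$ consist of $T$ and the address features. Then $\operatorname{err}(T^*)\le1-9\varepsilon$, and $P_{T^*}f$ is a $[-1,1]$-valued function of the signs of the features in $T^*$. Let $\xi=\varepsilon/(4d)$. Define $g$ by evaluating the multilinear extension of this function at the values $x_i/\xi$, clipped to $[-1,1]$. The functions $g$ and $P_{T^*}f$ agree except with probability at most $d\xi$. For large $n$,
$$\|f-g\|^2\le\operatorname{err}(T^*)+4d\xi\le1-8\varepsilon,\qquad\|\nabla g\|\le\sqrt d/\xi\le d^2.$$
By (1), we get $\operatorname{err}(S)\le(1+\varepsilon)(1-8\varepsilon)+\varepsilon\le1-6\varepsilon$. Then (15) gives $\hat w(R)\ge6\varepsilon$.

The value $\hat w(R)$ is computable in polynomial time, so the algorithm distinguishes the two cases of Fact B.1 with probability $2/3$. This would imply $\mathsf{NP}\subseteq\mathsf{BPP}$. Since $t$ can be arbitrarily large, $\varepsilon$ can be arbitrarily small. ∎
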